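# Choosing Decision Rules at the Minimax Rate Across Many Weak Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that has run many A/B tests can use them to choose its rule for launching treatments. Chou, Gray, Kallus, Bibaut and Ejdemyr make this choice by leave-one-out cross-validation. For $2^d$ candidate rules and $N$ experiments of Poisson($M_0$) size, they state a regret of order $\sqrt{d/(NM_0)}$. We show that the worst-case regret of their method is of order $\sqrt{d/N}$, with no gain from $M_0$. We then give an optimal method, which reruns each rule once on a subsample drawn according to the observed rewards. For a fixed number of arms and $L=\log(eN/d)$, the minimax regret is $\sqrt{d\min\{L,\sqrt{M_0}\}/(NM_0)}$, up to constants. If the Poisson rates are unknown and unequal, the minimum becomes $\min\{L^3,M_0\}$. If the sample sizes are fixed, the minimax regret does not vanish as $N$ grows. The results allow arbitrary rules and arbitrary bounded rewards.

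## 1 Introduction

An experimentation program turns test results into launches through a *decision rule*, for example:

> `Launch the treatment if its estimated effect on a proxy metric is positive.`

Chou et al. [1] judge such a rule by the returns it would have earned on past experiments. Reading these returns off the data incurs a winner's curse, so they use cross-validation. They prove that the leave-one-out estimator is unbiased when sample sizes are Poisson($M_0$). Their main theorem (Theorem 3.2) states that maximizing it over a finite class $\mathcal D$ gives regret $O_p(\sqrt{\log|\mathcal D|/(NM_0)})$.

The factor $M_0$ is important. In weak experiments the effects are themselves of order $M_0^{-1/2}$, and $M_0$ may be far larger than $N$. A bound of order $N^{-1/2}$ then says nothing. However, the proof in [1] obtains this factor from the compound Poisson formula, which treats the leave-one-out terms within an experiment as independent. They are dependent. The theorem is correct if its hidden constant may depend on $M_0$, but we show that this constant must grow like $\sqrt{M_0}$.

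How well can a rule be chosen, then? The table gives the answer for $2^d$ rules and a fixed number of arms, with $L=\log(eN/d)$. Each entry is sharp up to constants, simultaneously in $N$, $M_0$ and $d$.

| Sample sizes | Method | Worst-case regret |
|---|---|---|
| Poisson, common rate | Leave-one-out [1] | $\sqrt{d/N}$ |
| Poisson, common rate | Best possible | $\sqrt{\frac{d}{NM_0}\min\{L,\sqrt{M_0}\}}$ |
| Poisson, unknown unequal rates | Best possible | $\sqrt{\frac{d}{NM_0}\min\{L^3,M_0\}}$ |
| Fixed | Best possible | $1/\sqrt{M_0}$ |

In the model of [1], our method improves on leave-one-out by a factor of order at least $M_0^{1/4}$. The factor is nearly $\sqrt{M_0}$ when $N$ is polynomial in $M_0$. No method attains the rate stated in [1] uniformly.

The closest later work is by Chen, Lei, Sudijono, Sun and Xie [2]. They evaluate threshold rules from Gaussian estimates with known variances, accept an exponentially small bias, and obtain regret that is optimal up to logarithms. They also treat some more complex procedures, approximately Gaussian estimates and Poisson counts. Gupta, Huang and Rusmevichientong [3] remove in-sample optimism by finite differences. From these papers we take the view of the winner's curse as a derivative to be approximated. Our contribution is a perturbation that works for arbitrary rules and unit-level distributions, together with matching lower bounds. Uniform thinning is used for risk estimation in [4]. Koch et al. [5] study weak signals against a different benchmark, an oracle that knows every effect.

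Our work also draws on the theory of cross-validation and of empirical Bayes. The high variance of leave-one-out estimates for unstable and majority-type algorithms is known [6, 7], and Section 4 converts it into regret. Polynomial approximation is used for functional estimation in [8], and Bernstein-type inequalities for empirical Bayes regret in [9]. Our lower bounds combine Assouad's method, perturbations of conjugate priors as in [10], and Shamir's secret sharing [11].

The paper proceeds as follows:

- Section 2 defines regret and three models for the sample sizes.
- Section 3 presents the estimator and the main theorem.
- Section 4 shows, in a proxy metric example, where leave-one-out fails.
- Section 5 proves the lower bounds for all methods.

## 2 Framework and Notation

We follow the notation of [1]. There are $N\ge2$ independent experiments. Experiment $i$ has $K\ge2$ arms with $M_i$ units each. Unit $m$ of arm $k$ has outcome $O^i_{km}\in\mathbb R^J$ and reward $Y^i_{km}=\psi(O^i_{km})\in[-1,1]$, where $\psi$ is known. Given $M_i$, the outcomes are independent, with unknown laws that depend only on $(i,k)$. Write
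$$R_{ik}=\mathbb E Y^i_{k1},\qquad S_{ik}=\sum_{m=1}^{M_i}Y^i_{km}.$$

We call $(O^i_{km})_{k\le K}$ the $m$th *row* and write $\mathbf O^i$ for the list of rows. A decision rule $D$ is any measurable map from finite lists of rows to arms.

Let $M_0\ge4$ and $\lambda_i=\mathbb EM_i$. We consider three models:

- **(C) Common rate.** $M_i\sim\mathrm{Poisson}(M_0)$. This is the model of [1].
- **(U) Unequal rates.** $M_i\sim\mathrm{Poisson}(\lambda_i)$, with unknown $\lambda_i\in[M_0,2M_0]$.
- **(F) Fixed size.** $M_i=M_0$, an integer.

The return of a rule, and the regret of a data-dependent choice $\hat D\in\mathcal D$, are
$$\Gamma(D)=\frac1N\sum_{i=1}^N\frac{\lambda_i}{M_0}R_{iD(\mathbf O^i)},\qquad \mathrm{Reg}(\hat D)=\max_{D\in\mathcal D}\Gamma(D)-\Gamma(\hat D).$$
Under (C) and (F), this is exactly the criterion of [1]. Under (U), experiments are weighted by their traffic, which is the weighting that leave-one-out targets.

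For an integer $1\le d\le N$, put $L=\log(eN/d)$ and define the minimax regret
$$\mathfrak R=\sup_{J,\ \psi,\ |\mathcal D|\le2^d}\ \inf_{\hat D}\ \sup\ \mathbb E\,\mathrm{Reg}(\hat D).$$
The selector $\hat D$ knows $\mathcal D$ and may randomize. The inner supremum is over all distributions in the model. Throughout, $c$ and $C$ denote positive absolute constants.

We use two standard facts. First, a maximizer of an estimate $\hat\Gamma$ has regret at most $2\max_D|\hat\Gamma(D)-\Gamma(D)|$. Second, independent random vectors $e_i\in\mathbb R^{\mathcal D}$ satisfy Nemirovski's inequality [12, Lemma 14.24]:
$$\mathbb E\max_D\Big|\sum_i\big(e_i(D)-\mathbb Ee_i(D)\big)\Big|\le\Big(8\log(2|\mathcal D|)\sum_i\mathbb E\max_De_i(D)^2\Big)^{1/2}.\tag{1}$$

## 3 Proposed Methodology

We start from the two estimators in [1]. Under (F), the plug-in estimator $(NM_0)^{-1}\sum_iS_{iD(\mathbf O^i)}$ gives expected regret at most $2\sqrt{K/M_0}$, because $\mathbb E\max_k|S_{ik}/M_0-R_{ik}|\le\sqrt{K/M_0}$.

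The leave-one-out method maximizes $\sum_i\sum_mY^i_{D(\mathbf O^i_{-m})m}$, where $\mathbf O^i_{-m}$ omits row $m$. For Poisson $M_i$, Theorem 3.1 of [1] says that the inner sum has mean $\lambda_i\mathbb ER_{iD(\mathbf O^i)}$. Its absolute value is at most $M_i$. So under (C) or (U), inequality (1) gives
$$\mathbb E\,\mathrm{Reg}(\hat D^{LOO})\le C\sqrt{d/N}.\tag{2}$$

We propose to keep the plug-in estimator and subtract an estimate of its winner's curse,
$$B_i(D)=\mathbb E\big[S_{iD(\mathbf O^i)}-\lambda_iR_{iD(\mathbf O^i)}\big].$$
This quantity measures how fast an arm's chance of winning changes when its distribution is tilted toward high rewards. We simulate the tilt by deleting rows with probabilities that depend on their rewards. The following lemma turns tilts into a derivative. Here $\|\nu\|$ is the total variation norm.

**Lemma 3.1.** *Let $b\ge1$ be an integer and $r=\sqrt b/6$. There are signed measures $\nu_2$ on $[-r,r]$ and $\nu_1$ on $[0,r]$, with $\|\nu_2\|\le6\sqrt b$ and $\|\nu_1\|\le12b^{3/2}$, such that for $\nu\in\{\nu_1,\nu_2\}$,*
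$$\Big|F'(0)-\int F\,d\nu\Big|\le2^{-b}\|\nu\|$$
*for every entire $F$ with $|F(z)|\le e^{3|z|^2/2}$.*

*Proof.* For polynomials $p$ of degree at most $b$, the inequalities of Bernstein and Markov give
$$|p'(0)|\le\frac br\max_{[-r,r]}|p|,\qquad |p'(0)|\le\frac{2b^2}r\max_{[0,r]}|p|.$$
By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p'(0)$ is represented by measures with the stated norms.

Cauchy's estimate on the circle of radius $\sqrt{j/3}$ bounds the $j$th Taylor coefficient of $F$ by $(3e/j)^{j/2}$. On $[-r,r]$, the Taylor remainder after degree $b$ is therefore at most $\sum_{j>b}(e/12)^{j/2}\le2^{-b}$. Integrating the remainder proves the claim. ∎

Set $b=\lceil L\rceil$ and take any $s>0$ with $2M_0\le s^2\le48M_0$. Appendix 7.1 chooses $s$ from the data, so selecting a rule does not require knowing $M_0$. To *draw $(u,\varepsilon)$ from $\nu$* means to draw $u$ from $|\nu|/\|\nu\|$ and let $\varepsilon=\pm1$ be the sign of $\nu$ at $u$. Finally, let
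$$W_i(t)=(1+t)^{M_i}(1-t)^{M_{i+1}},\qquad M_{N+1}=M_1.$$

> **Tilted Thinning Algorithm**
>
> For each experiment $i$, use fresh randomness to form a subsample $\tilde{\mathbf O}^i$ and a vector $A_i\in\mathbb R^K$. Given the draws below, rows are kept independently and stay in their original order.
>
> **(a) Model (C), $b\le s$.** Draw a uniform arm $\kappa$, draw $(u,\varepsilon)$ from $\nu_2$, and put $\theta=u/s$. Keep row $m$ with probability $(1+\theta Y^i_{\kappa m})/(1+|\theta|)$. Set
> $$A_{ik}=Ks\|\nu_2\|\,\varepsilon\,e^{-u^2}W_i(|\theta|)\,\mathbf 1(k=\kappa).$$
>
> **(b) Model (C), $b>s$.** Put $\theta=1/s$ and keep each row with probability $1/(1+\theta)$. With $\tilde S_{ik}$ the total kept reward in arm $k$, set
> $$A_{ik}=W_i(\theta)\big(\tilde S_{ik}-s(S_{ik}-\tilde S_{ik})\big).$$
>
> **(c) Model (U), $b^3\le s^2$.** Draw a uniform arm $\kappa$, draw $(u,\varepsilon)$ from $\nu_1$, and put $\theta=u/s$. Keep row $m$ with probability $1-\theta(1+Y^i_{\kappa m})/2$. Set
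> $$A_{ik}=-2Ks\|\nu_1\|\,\varepsilon\,\mathbf 1(k=\kappa).$$
>
> Return a maximizer of
> $$\hat\Gamma(D)=\frac1{NM_0}\sum_{i=1}^N\big(S_{iD(\mathbf O^i)}-A_{iD(\tilde{\mathbf O}^i)}\big).$$
> In the remaining case, model (U) with $b^3>s^2$, use leave-one-out.

In cases (a)–(c), each rule is run twice per experiment. The correction has exponentially small bias, whatever the rule.

**Theorem 3.2.** *Let $V=b$, $s$ and $b^3$ in cases (a), (b) and (c), respectively. For every rule $D$,*
$$\big|\mathbb EA_{iD(\tilde{\mathbf O}^i)}-B_i(D)\big|\le24\cdot2^{-b}s\sqrt{KV},\qquad \mathbb E\|A_i\|_2^2\le24^2K^2s^2V.$$

*Proof.* Drop the index $i$, and let $P$ be the law of a row. Then $\mathbf O$ is a Poisson sample with intensity $\lambda P$, where $\lambda\le s^2$. Keeping each row $o$ with probability $a(o)$ splits it into independent Poisson samples with intensities $a\lambda P$ and $(1-a)\lambda P$.

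Write $\mathbb E_{\lambda'}$ for expectation when the intensity is $\lambda'P$. Under (C), summing over the two independent Poisson counts in $W$ gives
$$\mathbb E[W(t)f(\mathbf O)]=\mathbb E_{\lambda(1+t)}f,\qquad \mathbb E[W(t)^2f(\mathbf O)]=e^{2\lambda t^2}\,\mathbb E_{\lambda(1+t)^2}f.\tag{3}$$

*Cases (a) and (c).* Put $U_{km}=Y_{km}$ in (a), and $U_{km}=-(1+Y_{km})/2$ in (c). For complex $z$, define
$$\Lambda_k(z)=e^{-\lambda z\mathbb EU_{k1}}\prod_{m=1}^M(1+zU_{km}),\qquad G(z)=\mathbb E\Lambda_{D(\mathbf O)}(z).$$
Since $|\Lambda_k(z)|\le e^{\lambda|z|}(1+|z|)^M$, the function $G$ is entire and can be differentiated under the expectation. This gives $G'(0)=B(D)$ in (a). In (c) it gives $G'(0)=-B(D)/2$, because $\mathbb EM=\lambda$.

The Poisson generating function yields $\mathbb E|\Lambda_k(z)|^2=\exp(\lambda|z|^2\mathbb EU_{k1}^2)$. Therefore
$$|G(z/s)|\le\Big(\sum_k\mathbb E|\Lambda_k(z/s)|^2\Big)^{1/2}\le\sqrt K\,e^{|z|^2/2}.$$

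Both cases have $|\theta|\le1$. For such $\theta$, $\Lambda_k(\theta)$ is the likelihood ratio of intensity $\lambda(1+\theta U_k)P$ with respect to $\lambda P$. Given $\kappa=k$ and $u$, this tilted intensity is that of $\tilde{\mathbf O}$ in (c). By (3), the same holds in (a) after weighting by $W(|\theta|)$. Averaging over $\kappa$ and $u$,
$$\mathbb EA_{D(\tilde{\mathbf O})}=\begin{cases}s\int e^{-u^2}G(u/s)\,d\nu_2(u)&\text{in (a)},\\[2pt]-2s\int G(u/s)\,d\nu_1(u)&\text{in (c)}.\end{cases}$$
The bias bound follows from Lemma 3.1, applied to $K^{-1/2}e^{-z^2}G(z/s)$ and to $K^{-1/2}G(z/s)$.

The second moment bound is immediate in (c). In (a), it follows from $\mathbb E[W(|\theta|)^2\mid u]\le e^{2u^2}$.

*Case (b).* After weighting by $W(\theta)$, the kept and discarded rows are independent samples with rates $\lambda$ and $\lambda/s$. Hence $\mathbb EA_{D(\tilde{\mathbf O})}=B(D)$ exactly.

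Under $\mathbb E_{\lambda(1+\theta)^2}$, the variable $\tilde S_k-s(S_k-\tilde S_k)$ has mean zero and variance at most $\lambda(1+\theta)(1+s)\le4s^3$. By (3), $\mathbb E\|A\|_2^2\le4e^2Ks^3$. ∎

A common rate lets another experiment's size normalize the weights, so that we can tilt in both directions. Without it, we tilt in only one direction and pay $b^3$ in place of $b$. Our main theorem shows that both costs are unavoidable.

**Theorem 3.3.** *For all $N\ge2$, $K\ge2$, $M_0\ge4$ and $1\le d\le N$,*
$$c\,r_*\le\mathfrak R\le CK\,r_*,\qquad r_*=\begin{cases}\sqrt{\dfrac{d}{NM_0}\min\{L,\sqrt{M_0}\}}&\text{under (C)},\\[10pt]\sqrt{\dfrac{d}{NM_0}\min\{L^3,M_0\}}&\text{under (U)},\\[10pt]M_0^{-1/2}&\text{under (F)}.\end{cases}$$
*The upper bound is attained by the algorithm above under (C) and (U), and by the plug-in estimator under (F).*

*Proof.* The lower bounds are proved in Section 5. The upper bound under (F) was shown above. Under (U) with $b^3>s^2$, we have $\min\{L^3,M_0\}\ge cM_0$, so (2) suffices.

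In cases (a)–(c), write $\hat\Gamma(D)-\Gamma(D)=(NM_0)^{-1}\sum_ie_i(D)$, where
$$e_i(D)=S_{iD(\mathbf O^i)}-\lambda_iR_{iD(\mathbf O^i)}-A_{iD(\tilde{\mathbf O}^i)}.$$
We have $\mathbb E(S_{ik}-\lambda_iR_{ik})^2\le s^2$ and $2^{-b}\le\sqrt{d/N}$. Theorem 3.2 therefore gives
$$|\mathbb Ee_i(D)|\le Cs\sqrt{KVd/N},\qquad \mathbb E\max_De_i(D)^2\le CK^2s^2V.$$

The vector $e_i$ depends only on experiments $i$ and $i+1$ and on its own randomization. Color the $N$-cycle with three colors so that neighbors differ. The vectors of each color are then independent, and applying (1) to each color gives
$$\mathbb E\max_D|\hat\Gamma(D)-\Gamma(D)|\le CK\sqrt{\frac{dV}{NM_0}}.$$
Finally, $V=\min\{b,s\}$ under (C) and $V=\min\{b^3,s^2\}$ in case (c), while $b\le2L$ and $s^2\le48M_0$. ∎

## 4 Example: Rejecting a Bad Proxy Metric

We now show that (2) cannot be improved. The example uses a bad proxy in the sense of [1]: its correlation with the reward comes entirely from noise.

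### 4.1 Setup

Work in model (C) with two arms. Form $d$ groups of $n=\lfloor N/d\rfloor$ experiments, and record the group label as a constant metric. Leftover experiments have zero rewards.

Control rewards are zero. Each treated unit has a proxy $\xi$, which is a fair sign, and reward $(\xi-\gamma)/2$, where $0<\gamma\le1$. Every launch thus loses $\gamma/2$. Let $n_+$ and $n_-$ count the two signs in an experiment. Consider two rules, both of which keep the control on an empty sample:

- The *threshold rule* launches if $n_+>n_-$.
- The *parity rule* launches if $n_-$ is even.

Fix one of them. The class $\mathcal D$ consists of the $2^d$ rules that, in each group, either apply it or never launch.

### 4.2 Closed-Form Analysis

**Theorem 4.1.** *For a suitable $\gamma$, leave-one-out has expected regret at least*

- *$c\sqrt{d/N}$ with the parity rule;*
- *$c\sqrt{d/N}\,M_0^{-1/4}$ with the threshold rule, provided $n\ge\sqrt{M_0}$.*

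*For $d=1$, the regret exceeds these bounds with probability at least $c$.*

*Proof.* In one experiment, let $T=\sum_m\xi_m\mathbf 1(\text{the rule launches without row }m)$. Each $\xi_m$ is independent of its indicator, so $\mathbb ET=0$. The experiment's leave-one-out score is at least $(T-\gamma M)/2$, while never launching scores zero.

For the parity rule, $T=0$ if $M\le1$, and otherwise
$$T=n_+\mathbf 1(n_-\text{ even})-n_-\mathbf 1(n_-\text{ odd}).$$
The counts are independent Poisson($M_0/2$) variables. So $\mathbb ET^2\ge cM_0^2$ and $\mathbb ET^4\le CM_0^4$.

For the threshold rule, with $S=n_+-n_-$,
$$T=S\,\mathbf 1(S\ge2)-\lfloor M/2\rfloor\,\mathbf 1(S\in\{0,1\}).$$
Given $M$, the last event has probability $2^{-M}\binom M{\lfloor M/2\rfloor}\asymp(1+M)^{-1/2}$. So $\mathbb ET^2\ge cM_0^{3/2}$ and $\mathbb ET^4\le CM_0^{7/2}$.

Put $a=1$ for the parity rule and $a=3/4$ for the threshold rule. Let $\Sigma$ be the sum of $T$ over a group. In both cases,
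$$\mathbb E\Sigma^4\le n\mathbb ET^4+3(\mathbb E\Sigma^2)^2\le C(\mathbb E\Sigma^2)^2.$$
Hölder's inequality gives $\mathbb E\Sigma_+=\frac12\mathbb E|\Sigma|\ge c(\mathbb E\Sigma^2)^{1/2}$. By the Paley–Zygmund inequality, there is an absolute $c_0\in(0,1)$ with $\Pr(\Sigma\ge c_0\sqrt nM_0^a)\ge c_0$.

Take $\gamma=c_0^2M_0^{a-1}/(4\sqrt n)$. The group's total size is below $4nM_0/c_0$ except with probability $c_0/4$. Hence leave-one-out strictly prefers the harmful rule in this group with probability at least $3c_0/4$.

On the full data, the rule launches each experiment with probability at least $1/5$. If $n$ exceeds an absolute constant, it therefore launches at least $n/10$ experiments, except with probability $c_0/4$. For smaller $n$, the event $\Sigma>0$ already forces one launch. In either case, the group contributes at least $cn\gamma/N$ to the regret with probability at least $c_0/2$. Summing over groups proves the theorem. ∎

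Thus the rate stated in [1] fails even for the proxy rule of their own example. Take $d=1$ and $N=M_0$. Leave-one-out then has regret at least $cN^{-3/4}$, whereas tilted thinning has regret at most $C\sqrt{\log N}/N$.

## 5 Limits of Any Selection Method

This section proves the lower bounds in Theorem 3.3.

### 5.1 Setup

We use a control arm with reward zero and a treatment arm with rewards $\pm1$. Any other arms have reward zero and are never chosen. Let $n_\pm$ count the treated rewards, let $X$ be the data from one experiment, and let $\tau=(\lambda/M_0)R_2$ be its weighted treatment effect. As before, $n=\lfloor N/d\rfloor$, so $n\ge N/(2d)$ and $L\le2+\log n$.

The first lemma reduces the problem to a prior on a single experiment.

**Lemma 5.1.** *Take a prior on the parameters of one experiment and a function $h$ of those parameters with $|h|\le1$. Let $\Delta=\mathbb E\big[\,|\mathbb E[\tau h\mid X]|\,;M\ge1\big]$. Suppose that*
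$$\mathbb E\big[\mathbb E[h\mid X]^2\big]\le\frac1{25n},\qquad \mathbb E[\tau^2;M\ge1]-\Delta^2\le\frac{n\Delta^2}{32}.\tag{4}$$
*Then $\mathfrak R\ge\Delta/16$.*

*Proof.* Form $d$ groups of $n$ experiments, and give leftover experiments zero rewards. Draw $v$ uniformly from $\{\pm1\}^d$. For each experiment in group $g$, independently draw a sign $\zeta$ and the parameters, with density $1+v_g\zeta h$ relative to the product of a fair sign and the prior. Record $(g,\zeta)$ as a constant metric.

Let $\phi(X)=\pm1$ be the sign of $\mathbb E[\tau h\mid X]$ if $M\ge1$, and let $\phi(X)=0$ if $M=0$. For $v'\in\{\pm1\}^d$, the rule $D_{v'}$ launches when $v'_g\zeta\phi(X)=1$. With $Z_g=\sum_{i\in g}\zeta_i\phi(X_i)\tau_i$,
$$\mathrm{Reg}(D_{\hat v})=\frac1N\sum_g|Z_g|\,\mathbf 1(\hat v_gZ_g<0).$$

The pair $(\zeta,X)$ has density $1+v_g\zeta\,\mathbb E[h\mid X]$ relative to its unperturbed law. The data of a group therefore have $\chi^2$-divergence at most $e^{1/25}-1$ from their unperturbed law, and total variation distance at most $1/8$. Other groups carry no information about $v_g$. So every selector has $\Pr(\hat v_g\ne v_g)\ge3/8$.

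Given $v_g$, the variable $v_gZ_g$ has mean $n\Delta$ and variance $n(\mathbb E[\tau^2;M\ge1]-\Delta^2)$. By (4) and Chebyshev's inequality, $v_gZ_g\ge n\Delta/2$ with probability at least $7/8$. Both events hold with probability at least $1/4$. The expected regret is thus at least $dn\Delta/(8N)\ge\Delta/16$. ∎

The second lemma applies Shamir's scheme [11] to create a metric that can be read only from a large enough sample.

**Lemma 5.2.** *Suppose the parameters include finitely many signs $\sigma_t$, indexed by pairs $t=(t_+,t_-)\ne(0,0)$ of nonnegative integers. One can add a metric, keeping units i.i.d. within each experiment, so that the data determine a set $\mathcal V$ of visible indices with these properties:*

1. *Given $(n_+,n_-)$, the set $\mathcal V$ is independent of the parameters.*
2. *If $n_+\ge t_+$ and $n_-\ge t_-$, then $t\in\mathcal V$ with conditional probability at least $1/2$. Otherwise $t\notin\mathcal V$.*
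3. *The data determine $(n_+,n_-,\mathcal V,(\sigma_t)_{t\in\mathcal V})$, and this statistic is sufficient for the original parameters.*

*Proof.* Take a large finite field $\mathbb F$ of characteristic two and a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. For each $t$, independently draw polynomials $F_t^\pm$ of degree less than $t_\pm$, uniformly subject to
$$\chi\big(F_t^+(0)+F_t^-(0)\big)=\sigma_t.$$
A polynomial of degree less than zero is zero. These polynomials become part of the experiment's distribution. A treated unit with reward $\pm1$ reports a uniform $y\in\mathbb F\setminus\{0\}$ and the values $(F_t^\pm(y))_t$, coded as one real number.

Call $t$ visible if, for both signs, the units of that sign report at least $t_\pm$ distinct points. Properties 1 and 2 hold when $\mathbb F$ is large enough.

If $t$ is visible, interpolation recovers $\sigma_t$. Otherwise, say the positive units report the distinct points $y_1,\dots,y_j$ with $j<t_+$. Adding a suitable multiple of $\prod_l(z-y_l)$ to $F_t^+(z)$ flips $\sigma_t$ and changes no report. So the reports for $t$ have the same law under both values of $\sigma_t$. This proves property 3. ∎

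### 5.2 Results

**A bound for all three models.** Let $\lambda=M_0$, let $h$ be a fair sign, and put $\tau=h\delta$ with $\delta=1/(10\sqrt{nM_0})$. Then $\mathbb E[h\mid X]=\tanh((n_+-n_-)\operatorname{artanh}\delta)$, so
$$\mathbb E\big[\mathbb E[h\mid X]^2\big]\le2\delta^2(M_0+M_0^2\delta^2)\le\frac1{25n}.\tag{5}$$
Here $\Delta=\delta\Pr(M\ge1)$. The second condition in (4) holds because $\Pr(M=0)\le e^{-4}$. Hence
$$\mathfrak R\ge c/\sqrt{nM_0}.\tag{6}$$

**Common rate.** Put $\ell=\frac14\min\{\log n,\sqrt{M_0}\}$ and $\omega=\sqrt{\ell M_0}$. By (6), we may assume that $\ell$ exceeds a large absolute constant.

Let the probability $p$ of a positive reward have prior $\mathrm{Beta}(M_0,M_0)$. Then $\tau=2p-1$ and $\mathbb E\tau^2\le1/(2M_0)$. The posterior is $\mathrm{Beta}(\alpha_+,\alpha_-)$ with $\alpha_\pm=M_0+n_\pm$. For $H=(p/(1-p))^{\mathrm i\omega}$, the beta integral gives
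$$\Psi:=\mathbb E[H\mid X]=\frac{\mathrm B(\alpha_++\mathrm i\omega,\alpha_--\mathrm i\omega)}{\mathrm B(\alpha_+,\alpha_-)},\qquad \mathbb E[\tau H\mid X]=\Psi\,\frac{n_+-n_-+2\mathrm i\omega}{2M_0+M}.$$

Appendix 7.2 shows that there are a number $\rho\ge e^{-2\ell}$ and a random variable $\Xi\ge0$ with
$$\rho e^{-\Xi}\le|\Psi|\le\rho e^{\Xi},\qquad \mathbb Ee^{2\Xi}\le144.\tag{7}$$
By Markov's inequality, the event $\{e^\Xi\le24,\ 1\le M\le4M_0\}$ has probability at least $1/2-e^{-4}$. On this event, $|\mathbb E[\tau H\mid X]|\ge\omega\rho/(72M_0)$. So for $h_*$ equal to either the real or the imaginary part of $H$,
$$\mathbb E\big[\,|\mathbb E[\tau h_*\mid X]|\,;M\ge1\big]\ge\frac{c\,\omega\rho}{M_0},\qquad \mathbb E\big[\mathbb E[h_*\mid X]^2\big]\le144\rho^2.$$

Set $h=h_*/(60\rho\sqrt n)$. Since $\rho\sqrt n\ge1$, we have $|h|\le1$. The first condition in (4) holds, and $\Delta\ge c\sqrt{\ell/(nM_0)}$. The second condition holds because $\ell$ is large. Lemma 5.1 gives $\mathfrak R\ge c\sqrt{\ell/(nM_0)}$, which is the claim under (C).

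**Unequal rates.** In this part, put
$$b=\Big\lfloor\min\big\{\tfrac18\log n,\ M_0^{1/3}\big\}\Big\rfloor.$$
By (6), we may assume that $b$ exceeds a large absolute constant. Let $\eta=(bM_0)^{-1/2}$ and $w=1/(b^2\eta)=\sqrt{M_0}\,b^{-3/2}\ge1$.

Draw $j\in\{0,\dots,b\}$ with probabilities $\pi_0=1/2$ and $\pi_j=1/(2b)$ for $j\ge1$. Given $j$, let $n_+$ and $n_-$ be independent Poisson variables with means $\mu_j=M_0e^{-j\eta}$ and $M_0$. The total rate lies in $[M_0,2M_0]$. The effect is $\tau=e^{-j\eta}-1$, so $\tau^2\le b/M_0$.

Let $q$ be the Poisson($M_0$) mass function, and let $\bar q\ge q/2$ be the marginal mass function of $n_+$. By Stirling's formula, $q\le CM_0^{-1/2}$ everywhere, and $q\ge cM_0^{-1/2}$ on $[M_0-\sqrt{M_0},M_0]$. In this interval choose $\lfloor b^{3/2}/5\rfloor$ disjoint blocks of $w'=\lceil4w\rceil$ consecutive integers. Let $\mathcal T$ be the set of their left endpoints. For each $t\in\mathcal T$, add an independent fair sign $\sigma_t$ through Lemma 5.2, with index $(t,0)$.

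Define the Fejér polynomial $Q(z)=\sum_{j\le b}a_jz^j$ by
$$Q(\cos^2\varphi)=\frac{\sin^2(b\varphi)}{b^2\sin^2\varphi}.$$
The Chebyshev recurrence gives $|a_j|\le9^b/b^2$. Put $f(y)=Q(e^{-\eta y})$. Then $f(0)=1$. Since $1/(1-e^{-x})\le1+1/x$ for $x>0$,
$$0\le f(y)\le b^{-2}+\min\{1,w/y\}\qquad(y>0).\tag{8}$$

Now set
$$h_t(j)=\frac{a_j}{\pi_j}\exp(j\eta t+\mu_j-M_0),\qquad h_*=\sum_{t\in\mathcal T}\sigma_th_t(j).$$
Because $t\le M_0$, the exponent is at most $M_0j^2\eta^2/2\le b/2$. Hence $|h_*|\le2\sqrt b\,9^be^{b/2}\le e^{4b}\le\sqrt n$.

Since $\Pr(n_+=x\mid j)=q(x)e^{M_0-\mu_j-j\eta x}$, summing over $j$ gives
$$\mathbb E[h_t\mid n_+=x]=\frac{q(x)}{\bar q(x)}f(x-t),\qquad \mathbb E[\tau h_t\mid n_+=x]=\frac{q(x)}{\bar q(x)}\big(f(x+1-t)-f(x-t)\big).$$
By Lemma 5.2, we obtain $\mathbb E[h_*\mid X]$ and $\mathbb E[\tau h_*\mid X]$ by multiplying these expressions by $\sigma_t$ and summing over the visible $t$. Every visible $t$ satisfies $t\le n_+$. The signs are independent of each other and of $(n_+,\mathcal V)$, so (8) gives
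$$\mathbb E\big[\mathbb E[h_*\mid X]^2\big]\le2\sum_{t\in\mathcal T}\sum_{x\ge t}q(x)f(x-t)^2\le Cb^{3/2}\Big(b^{-4}+\frac w{\sqrt{M_0}}\Big)\le C_1^2$$
for an absolute constant $C_1\ge1$.

The mean absolute value of a sum with independent fair signs is at least the absolute value of any one term. When $n_+$ lies in the block starting at $t$, we keep the term $t$, which is visible with probability at least $1/2$. Using $f(w')\le1/2$,
$$\mathbb E\big[\,|\mathbb E[\tau h_*\mid X]|\,;M\ge1\big]\ge\frac12\sum_{t\in\mathcal T}\sum_{y=0}^{w'-1}q(t+y)\,|f(y+1)-f(y)|\ge\frac{c\,b^{3/2}}{\sqrt{M_0}}.$$

Take $h=h_*/(5C_1\sqrt n)$. Then $|h|\le1$, the first condition in (4) holds, and $\Delta\ge c\sqrt{b^3/(nM_0)}$. The second condition holds because $\tau^2\le b/M_0$ and $b$ is large. Lemma 5.1 gives the claim under (U).

**Fixed size.** It suffices to take $d=1$, so that $n=N$. By (6), we may assume $N\ge800$.

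Let $h$ and $\epsilon$ be independent fair signs, and put $\tau=\epsilon\delta$ with $\delta=1/(10\sqrt{M_0})$. Write $\beta_x=\mathbb E[\epsilon\mid n_+=x]$. The calculation in (5) gives $\mathbb E\beta_{n_+}^2\le1/25$. For $x=0,\dots,M_0$, draw signs $\sigma_x$ independently given $(h,\epsilon)$, with means $h(\epsilon-\beta_x)/2$. Add them through Lemma 5.2, with indices $(x,M_0-x)$.

When $n_+=x$, only $\sigma_x$ can be visible. The conditional mass function of $(h,\epsilon,\sigma_x)$ is
$$\tfrac14\Pr(\epsilon\mid n_+=x)\big(1+\sigma_xh(\epsilon-\beta_x)/2\big).$$
Summing over $\epsilon$ gives $1/4$, so $\mathbb E[h\mid X]=0$. When $\sigma_x$ is visible, the same formula gives $\mathbb E[\tau h\mid X]=\delta\sigma_x(1-\beta_x^2)/2$. Thus $\Delta\ge\delta/5$, and (4) holds. Lemma 5.1 gives $\mathfrak R\ge c/\sqrt{M_0}$. This completes the proof of Theorem 3.3. ∎

## 6 Conclusion

An unbiased estimate of a rule's returns need not lead to a good choice of rule. Leave-one-out can lose the whole benefit of large experiments, and thinning according to the rewards recovers as much of it as any method can. Randomness in the sample sizes, assumed in [1] to obtain unbiasedness, turns out to be essential. With fixed sizes and arbitrary rules, the plug-in estimator is already minimax up to constants.

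Three limitations remain. We have not determined the optimal dependence on the number of arms. The lower bounds in Section 5 use specially constructed rules, so narrower classes may allow faster rates. Finally, we have not optimized the constants or tested the estimator on real experiments.

## 7 Appendix

### 7.1 Choosing the Scale from the Data

Let $\bar M=N^{-1}\sum_iM_i$, and let $\hat s$ be the least element of $\{1,2,4,\dots\}$ with $\hat s^2\ge4\bar M$. Under (C) or (U), Chebyshev's inequality gives $M_0/2\le\bar M\le3M_0$ except with probability $8/(NM_0)$.

On this event, $2M_0\le\hat s^2\le48M_0$, so $\hat s$ is one of at most three fixed admissible values. The regret with $\hat s$ is then at most the sum of the regrets with these values. Off this event, the regret is at most $4$, which adds at most $32/(NM_0)\le Cr_*$ in expectation. The upper bounds of Theorem 3.3 therefore hold with $\hat s$.

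### 7.2 Derivation of Equation (7)

The product formula for Euler's gamma function $\Gamma_E$ states that, for $x>0$,
$$\frac{|\Gamma_E(x\pm\mathrm i\omega)|}{\Gamma_E(x)}=e^{-g(x)},\qquad g(x)=\frac12\sum_{j\ge0}\log\Big(1+\frac{\omega^2}{(x+j)^2}\Big).$$
Thus $|\Psi|=e^{-g(\alpha_+)-g(\alpha_-)}$. For $x\ge M_0$,
$$0\le g(x)\le\frac{\omega^2}{M_0}=\ell,\qquad |g'(x)|\le\sum_{j\ge0}\frac{\omega^2}{(x+j)^3}\le\frac{2\ell}{M_0}\le\frac1{2\sqrt{M_0}}.$$
The first part of (7) follows with
$$\rho=e^{-2g(3M_0/2)},\qquad \Xi=\frac{|n_+-M_0/2|+|n_--M_0/2|}{2\sqrt{M_0}}.$$

For the second part, note that $\tau^2\sim\mathrm{Beta}(1/2,M_0)$. So $\mathbb E\tau^{2k}\le(2k-1)!!/(2M_0)^k$, and by symmetry $\mathbb Ee^{y\tau}\le e^{y^2/(4M_0)}$.

Given $p$, the count $n_+$ is Poisson($M_0p$). For $t=\pm2/\sqrt{M_0}$ we have $|t|\le1$, and hence
$$\mathbb Ee^{t(n_+-M_0/2)}\le e^{M_0t^2}\,\mathbb Ee^{tM_0\tau/2}\le e^{17/4}.$$
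The same bound holds for $n_-$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{2\Xi}\le2e^{17/4}<144$. ∎
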